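\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newcommand{\spara}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\dat}{\mathcal{D}}
\newcommand{\cndd}{\mathcal{C}}

\title{Diverse Rule Sets by Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of decision rules is easier to read when few records satisfy
several rules at once. Zhang and Gionis learn such sets by greedily
maximizing a weighted sum of quality and diversity over sampled rules,
and their main theorem is a 2-approximation guarantee. Their proof
invokes a theorem of Borodin et al.\ on Max-Sum diversification, which
in turn needs a case distinction and four carefully chosen multipliers.

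Here we prove the guarantee directly from the triangle inequality.
Given a competing solution, we delete one of its rules, undo one greedy
step, and apply induction. The argument takes a few lines, shows that
the factor 2 is needed only on the diversity term, and extends to
monotone submodular quality.

We also examine the other theorem of Zhang and Gionis, on the
distribution of the sampled rules. It fails as printed on a dataset of
three records, and we give a simpler sampler that has exactly the
intended distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

Rule-based classifiers are attractive because each prediction comes with
a reason that a person can check. This advantage fades when many rules
apply to the same record. Zhang and Gionis~\cite{zg} therefore ask for
rules that are individually discriminative and pairwise distant, where
distance measures lack of overlap. Their algorithm samples candidate
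rules and selects among them one at a time. Their main guarantee
\cite[Theorem~2]{zg} is that the result is within a factor 2 of the best
selection from the sampled rules.

The algorithm is simple, but its analysis is less so. The proof
in~\cite{zg} passes all of the work to Borodin et al.~\cite{borodin}, who
compare every partial greedy solution with one fixed optimum of size $k$.
The two sets have different sizes and may intersect arbitrarily, and most
of the effort goes into balancing the resulting terms.

In this paper we let the competing set shrink together with the greedy
solution. Then we only ever compare a set $S$ with a set $O$ that has
exactly one more element. As a toy example, let $S=\{s\}$ and
$O=\{u,v\}$, where $v$ is at least as far from $s$ as $u$ is. Then
$d(v,u)\le d(v,s)+d(u,s)\le 2d(v,s)$. Deleting $v$ from $O$ thus loses at
most twice the diversity gained by adding $v$ to $S$. Nearly the same
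reasoning works for sets of any size, and it is all that the induction
needs.

In summary, we do the following.
\begin{itemize}
\item We give a short, self-contained proof of the 2-approximation
guarantee, for the unmodified algorithm and with no extra assumption
(Proposition~\ref{prop:exchange} and Theorem~\ref{thm:main}).
\item We recover by the same induction the general theorem of Borodin et
al.\ on which the original proof relies (Theorem~\ref{thm:sub}).
\item We give a counterexample to the sampling theorem
\cite[Theorem~1]{zg}, and prove its conclusion for a different sampler
(Proposition~\ref{prop:counter} and Theorem~\ref{thm:sample}). The
approximation guarantee does not depend on this part.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs, and
Section~\ref{sec:problem} fixes notation. The whole proof of the
guarantee is in Section~\ref{sec:algorithm}. We turn to sampling in
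Section~\ref{sec:sampling} and conclude in Section~\ref{sec:conclusion}.

\section{Related work}\label{sec:related}

Below, $d(X)$ is the sum of distances within a set $X$, and $d(X,Y)$ is
the sum of distances between two disjoint sets.

\spara{Dispersion.}
Without a quality term, our problem is Max-Sum dispersion. Ravi et
al.~\cite{ravi} prove a factor 4 for greedy insertion of single points,
and Birnbaum and Goldman~\cite{bg} improve it to 2 using factor-revealing
linear programs. Hassin et al.~\cite{hassin} obtain a factor 2 by an
induction that also deletes points from the optimum, but for a different
algorithm, which repeatedly takes a farthest \emph{pair}. Austrin et
al.~\cite{austrin} analyze insertion of single points when the output may
be a multiset, so that points already chosen remain available.

\spara{Diversification.}
Gollapudi and Sharma~\cite{gs} handle modular quality by a reduction to
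the pair algorithm. The work closest to ours is that of Borodin et
al.~\cite{borodin}, who introduce the greedy rule used in~\cite{zg} and
allow monotone submodular quality. For an optimum $O$ of size $k$ and the
greedy set $G_i$ after $i$ steps, their key estimate is
\begin{equation}\label{eq:old}
d(O\setminus G_i,\,G_i)\ \ge\ \frac{i\,|O\setminus G_i|}{k(k-1)}\,d(O).
\end{equation}
To derive it they apply the inequality
\begin{equation}\label{eq:ravi}
|Y|\,d(X)\le(|X|-1)\,d(X,Y)
\end{equation}
of Ravi et al.\ three times, and combine the results with a decomposition
of $d(O)$, using four multipliers that are rational functions of the set
sizes. They treat the case $|O\setminus G_i|=1$ separately. They then
average over $O\setminus G_i$ and sum over $i$. Abbasi Zadeh and
Ghadiri~\cite{ag} follow this route for semi-metrics. So do Zadicario and
Milo~\cite{zm} in their 2026 work on private diversification, where they
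add a proof of~\eqref{eq:old} in the exceptional case.

Our proof uses neither~\eqref{eq:old} nor any weighted combination of
inequalities. Its one metric step, Proposition~\ref{prop:exchange}, is
essentially a pointwise form of~\eqref{eq:ravi} for $|X|=|Y|+1$. Our
contribution is the observation that this single case suffices. The
general idea of charging each optimal element to a greedy step at which
it was available is classical for matroids and submodular functions, as
is our treatment of the quality term in Theorem~\ref{thm:sub}; see Fisher
et al.~\cite{fnw}.

\spara{Pattern sampling.}
Boley et al.~\cite{boley11} sample a pattern by first drawing records and
then a subset of their items. Both the sampler of~\cite{zg} and ours use
this idea. Boley et al.~\cite{boley12} avoid enumerating tuples of
records by coupling from the past. We use ordinary rejection sampling for
that purpose.

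\section{Problem formulation}\label{sec:problem}

A dataset $\dat$ consists of $n$ labeled records, each a subset of a set
$I$ of items. A rule $R$ has a body, which is a subset of $I$, and a
label. It covers the records that contain its body, and $\dat(R)$ denotes
the collection of these records. We abbreviate $S\cup\{v\}$ to $S+v$ and
$S\setminus\{v\}$ to $S-v$.

\spara{Quality.}
Every rule has a score $q(R)\ge0$, and $Q(S)=\sum_{R\in S}q(R)$.
In~\cite{zg} the score is the product of the square root of a count, an
indicator, and a KL divergence. We need only that it is non-negative.

\spara{Diversity.}
Rules are compared by the Jaccard distance
\[
d(R,R')=1-\frac{|\dat(R)\cap\dat(R')|}{|\dat(R)\cup\dat(R')|}.
\]
We need only that $d$ is non-negative and symmetric, that $d(R,R)=0$, and
that the triangle inequality holds (see Appendix~\ref{ap:conv}). For a
rule set $S$, let $d(S)$ be the sum of $d$ over the unordered pairs in
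$S$. For any rule $v$, in $S$ or not, let $d(v,S)=\sum_{u\in S}d(v,u)$.

\begin{problem}[Diverse rule set over a candidate set \cite{zg}]
\label{problem}
Given a finite set $\cndd$ of rules, a budget $k\le|\cndd|$, and
$\lambda\ge0$, maximize
\[
F(S)=Q(S)+\lambda\,d(S)
\]
over all $S\subseteq\cndd$ with $|S|\le k$.
\end{problem}

\section{Algorithm}\label{sec:algorithm}

The algorithm of Zhang and Gionis \cite[Algorithm~2]{zg} makes two runs.
The first run alternates between sampling and selecting rules. It leaves
behind the set $\cndd$ of all sampled rules and a selection
$S\subseteq\cndd$, whose size becomes the budget $k$. We use nothing else
about the first run, so our guarantee holds for every outcome of its
random choices.

The second run is shown in Algorithm~\ref{alg:greedy}. It is greedy with
respect to $\frac12Q+\lambda d$ or, equivalently, with respect to
\[
H(S)=Q(S)+2\lambda\,d(S).
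\]

\begin{algorithm}[ht]
\caption{The second run of the algorithm of \cite{zg}}\label{alg:greedy}
\begin{algorithmic}[1]
\Require Sampled rules $\cndd$, and the selection $S\subseteq\cndd$ of
the first run.
\State $k\gets|S|$, \ $G_0\gets\emptyset$
\For{$j=1,\dots,k$}
  \State Choose $v\in\cndd\setminus G_{j-1}$ maximizing $H(G_{j-1}+v)$,
  breaking ties arbitrarily
  \State $G_j\gets G_{j-1}+v$
\EndFor
\State \Return $G_k$ if $F(G_k)>F(S)$, and $S$ otherwise
\end{algorithmic}
\end{algorithm}

We first extend the toy example of Section~\ref{sec:intro} to sets of any
size.

\begin{proposition}\label{prop:exchange}
If $|O|=|S|+1$, then some $v\in O\setminus S$ satisfies
$d(v,O)\le2\,d(v,S)$.
\end{proposition}

\begin{proof}
Let $B=S\setminus O$, so that $|O\setminus S|=|B|+1$. Choose
$v\in O\setminus S$ with the largest $d(v,B)$. For each of the $|B|$ other
elements $u$ of $O\setminus S$, the triangle inequality summed over $B$
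gives
\[
|B|\,d(v,u)\le d(v,B)+d(u,B)\le2\,d(v,B).
\]
Averaging over these $u$ yields $d(v,O\setminus S)\le2\,d(v,B)$, which
reads $0\le0$ if $B$ is empty. Now add
$d(v,O\cap S)\le2\,d(v,O\cap S)$.
\end{proof}

The main theorem follows at once.

\begin{theorem}[{\cite[Theorem~2]{zg}}]\label{thm:main}
Algorithm~\ref{alg:greedy} is a 2-approximation for
Problem~\ref{problem}. In fact, every $O\subseteq\cndd$ of size $j\le k$
satisfies $F(O)\le H(G_j)$.
\end{theorem}

\begin{proof}
We use induction on $j$. For $j=0$ both sides are zero. For $j\ge1$, take
$v\in O\setminus G_{j-1}$ from Proposition~\ref{prop:exchange} applied to
$O$ and $G_{j-1}$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
F(O)&=F(O-v)+q(v)+\lambda\,d(v,O)\\
&\le H(G_{j-1})+q(v)+2\lambda\,d(v,G_{j-1})
  &&\text{(induction, choice of $v$)}\\
&=H(G_{j-1}+v)\\
&\le H(G_j) &&\text{(greedy rule).}
\end{aligned}
\end{equation}
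Finally, $H(G_j)\le2F(G_j)\le2F(G_k)$ because all terms are non-negative,
and the returned set has value at least $F(G_k)$.
\end{proof}

This completes the proof of the guarantee. The value of $k$ played no
role, so the same bound holds when the budget is prescribed in advance.

\spara{Submodular quality.}
The quality function of~\cite{zg} is modular, but the theorem cited there
is more general, and so is our argument. Recall that $Q$ is submodular if
$Q(B+v)-Q(B)\le Q(A+v)-Q(A)$ whenever $A\subseteq B$ and $v\notin B$.

\begin{theorem}[{\cite[Theorem~1]{borodin}}]\label{thm:sub}
Algorithm~\ref{alg:greedy} remains a 2-approximation if $Q$ is any
non-negative, monotone non-decreasing, submodular function.
\end{theorem}

\begin{proof}
Let $q(v)=Q(G_k+v)-Q(G_k)$ and
$F'(O)=\sum_{v\in O}q(v)+\lambda\,d(O)$. For $1\le j\le k$ we have
$q(v)\le Q(G_{j-1}+v)-Q(G_{j-1})$, by submodularity if $v\notin G_k$ and
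by monotonicity otherwise. Hence the induction~\eqref{eq:chain} goes
through with $F'$ in place of $F$ and with ``$\le$'' in its third line,
starting from $F'(\emptyset)=0\le H(\emptyset)$. Since $H$ is monotone,
$F'(O)\le H(G_k)$ whenever $|O|\le k$. Adding the elements of $O$ to $G_k$
one at a time shows that
$Q(O)\le Q(O\cup G_k)\le Q(G_k)+\sum_{v\in O}q(v)$. Therefore
\[
F(O)\le Q(G_k)+F'(O)\le Q(G_k)+H(G_k)=2F(G_k).\qedhere
\]
\end{proof}

\section{Sampling}\label{sec:sampling}

We now consider how the first run draws its candidates. Fix the positive
label and identify a rule with its body. Let $\dat^+$ and $\dat^-$ be the
positive and negative records not yet covered, and $\dat^\circ$ the
covered records, all counted with multiplicity. The aim in~\cite{zg} is
to draw $R$ with probability proportional to
\[
\mu(R)=|\dat^+(R)|\,\bigl(|\dat^-|-|\dat^-(R)|\bigr)\,
\bigl(|\dat^\circ|-|\dat^\circ(R)|\bigr).
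\]
This is the number of triples
$(x,y,z)\in\dat^+\times\dat^-\times\dat^\circ$ such that
\begin{equation}\label{eq:valid}
R\subseteq x,\qquad R\not\subseteq y,\qquad R\not\subseteq z.
\end{equation}

The sampler \cite[Algorithm~1]{zg} draws a weighted triple $(x,y,z)$ and
returns a uniformly random subset of $x$ that meets
$x\setminus(y\cup z)$. Theorem~1 of~\cite{zg} asserts that its output is
distributed proportionally to $\mu$. However, \eqref{eq:valid} allows $R$
to exclude $y$ by one item and $z$ by another, whereas the sampler
requires a single item that excludes both.

\begin{proposition}\label{prop:counter}
There is a dataset of three records on which the output of
\cite[Algorithm~1]{zg} is not distributed proportionally to $\mu$.
\end{proposition}

\begin{proof}
Let $\dat^+$, $\dat^-$ and $\dat^\circ$ consist of the single records
$\{a,b,c\}$, $\{a\}$ and $\{b,e\}$, respectively. Every returned rule
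contains $c$, yet $\mu(\{a,b\})=1$.
\end{proof}

The defect needs two excluded records, so it does not concern the
two-factor measure used in the experiments of~\cite{zg}. It also has an
easy remedy: Algorithm~\ref{alg:sample} simply tests~\eqref{eq:valid}.

\begin{algorithm}[ht]
\caption{Sampling a candidate rule}\label{alg:sample}
\begin{algorithmic}[1]
\Require Datasets $\dat^+$, $\dat^-$, $\dat^\circ$.
\For{$x\in\dat^+$}
  \State $Y_x\gets\{y\in\dat^-:x\not\subseteq y\}$, \
  $Z_x\gets\{z\in\dat^\circ:x\not\subseteq z\}$, \
  $w_x\gets2^{|x|}\,|Y_x|\,|Z_x|$
\EndFor
\Repeat
  \State Draw $x\in\dat^+$ with probability proportional to $w_x$
  \State Draw $y\in Y_x$, $z\in Z_x$ and $R\subseteq x$ uniformly and
  independently
\Until{$R\not\subseteq y$ and $R\not\subseteq z$}
\State \Return $R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sample}
If $\mu$ is not identically zero, Algorithm~\ref{alg:sample} returns each
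rule $R$ with probability proportional to $\mu(R)$. The expected number
of rounds is at most four.
\end{theorem}

\begin{proof}
Let $W=\sum_x w_x$. A quadruple $(x,y,z,R)$ satisfying~\eqref{eq:valid}
has $y\in Y_x$ and $z\in Z_x$. Hence $W>0$, and a round draws this
quadruple with probability $(w_x/W)\cdot(1/w_x)=1/W$. These are exactly
the accepted quadruples, so a round returns $R$ with probability
$\mu(R)/W$. The rounds are independent and identically distributed, which
proves the first claim.

Given the drawn records $x,y,z$, fix an item of $x\setminus y$ and an
item of $x\setminus z$, possibly the same. With probability at least
$1/4$ the set $R$ contains both, and then the round succeeds.
\end{proof}

If $\dat^\circ$ or $\dat^-$ is empty, as $\dat^\circ$ is in the first
iteration, then $\mu$ vanishes. In that case one omits the corresponding
factor from $\mu$ and $w_x$, together with its draw and its test, and the
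same proof applies.

With unit-cost arithmetic and random draws, preprocessing takes
$O(n^2|I|)$ time, compared with $O(n^3|I|)$ for
\cite[Algorithm~1]{zg}. Each sample then takes $O(|I|+\log n)$ expected
time, by binary search in the prefix sums of the weights.
Theorem~\ref{thm:main} holds with either sampler.

\section{Conclusion}\label{sec:conclusion}

The 2-approximation guarantee for diverse rule sets rests on one exchange
property. When a competing set has one more rule than the greedy set, one
of its unselected rules contributes to its diversity at most twice what
it would add to the greedy set. Induction does the rest, for modular and
submodular quality alike. Since the metric enters only through this
property, it is natural to ask which other measures of diversity share
it.

\appendix
\section{Model conventions}\label{ap:conv}

We record a standard fact about the distance, and check that two other
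readings of the notation in~\cite{zg} give the same guarantee.

\spara{The Jaccard distance.}
Every sampled rule covers the record it was drawn from, so $d$ is well
defined on $\cndd$. The triangle inequality has the following well-known
proof~\cite{broder,charikar}. Order the records uniformly at random, and
let $h(R)$ be the first record covered by $R$. Then
$d(R,R')=\Pr[h(R)\ne h(R')]$. If $h(R)\ne h(R'')$, then $h(R)\ne h(R')$
or $h(R')\ne h(R'')$, and the union bound finishes the proof.

\spara{Ordered pairs.}
Summing diversity over ordered pairs amounts to doubling $\lambda$ in
both the objective and the greedy rule. Our results hold for every
$\lambda\ge0$.

\spara{Repeated rules.}
The pseudocode in~\cite{zg} maximizes over all of $\cndd$, so a tie could
make it choose a rule that is already in the current set $G$. If this
never happens, the run is a run of Algorithm~\ref{alg:greedy}. If it
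does, then $0<|G|<k\le|\cndd|$, and every $v\in\cndd\setminus G$ has zero
gain, that is, $q(v)=0$ and $\lambda\,d(v,G)=0$. Thus $\lambda d$ vanishes
between the non-empty sets $G$ and $\cndd\setminus G$, and by the triangle
inequality it vanishes on all of $\cndd$. Hence $F(G)=F(\cndd)$, so $G$ is
already optimal, and later steps cannot decrease its value.

\end{document}
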